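\documentclass[conference,10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\left\|#1\right\|}
\newcommand{\Load}{\textsf{Load}}

\begin{document}

\title{Private Hypothesis Testing without an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $k$ terminals that want to learn which of two distributions generated their joint observations, while no honest-but-curious coalition learns anything else about the other terminals' observations. They have private channels but no correlated randomness. General secure computation in this model needs an honest majority. We show that hypothesis testing does not. For full-support hypotheses that every pair of terminals can distinguish but no single terminal can, and $k\ge5$, a constant-round private test exists if and only if at least $(k+2)/3$ terminals are honest. If at most $(k+3)/4$ are honest, no number of rounds suffices. When exactly half are honest, we characterize all privately testable pairs of full-support hypotheses by a marginal problem. For four terminals this can take the form of a Bell inequality.
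\end{abstract}

\section{Introduction}

In distributed detection, terminals that each see one component of a random vector must decide how the vector is distributed~\cite{AC86,Tsi93,HA98}. Narayanan, Mishra and Prabhakaran~\cite{NMP20} proposed a privacy requirement for this problem, modelled on secure multiparty computation (MPC): once a terminal is given the true hypothesis, its view should tell it almost nothing more about the other terminal's observation. They proved that two terminals cannot test for independence in this way on their own. They also found the optimal error exponents when the terminals are supplied with oblivious transfer correlations.

We ask when private testing can do without such a supply. With more terminals and an honest majority it always can, since any decision function can then be computed securely~\cite{BGW88,CCD88}. Without an honest majority this route is closed. By the zero--one law of Chor and Kushilevitz~\cite{CK91}, the only Boolean functions that can be computed privately against half of the terminals are parities of local bits. Such a parity cannot separate two full-support hypotheses with the same single-terminal marginals.\footnote{Maximal correlation tensorizes~\cite{Wit75}, so the parity is nearly constant only if each local bit is. It then has the same likely value under both hypotheses.} Together with the two-terminal impossibility, this suggests that private testing also needs an honest majority.

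Our main result is that it does not, and that the threshold for constant-round protocols is one third. Suppose that every pair of terminals can distinguish the hypotheses but no single terminal can. For $k\ge5$ we show that a constant-round private test exists exactly when at least $(k+2)/3$ of the $k$ terminals are honest. Thus $100$ sensors can detect a common signal while hiding their readings from any $66$ of them, with no setup and no computational assumption. This is possible because privacy is only required on inputs that the hypotheses actually produce.

The threshold follows from a criterion for general hypotheses. The basic obstruction is a distribution that looks like the null hypothesis on two disjoint sets of potentially honest terminals, and like the alternative on two others. It rules out protocols with any number of rounds, and it is always present once about three quarters of the terminals collude. When exactly half collude, it is the only obstruction.

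The results have two limitations. Between the fractions $1/4$ and $1/3$ of honest terminals, we prove that exponentially small error needs a number of rounds linear in the sample size, but we do not rule out such protocols. Also, as in~\cite{NMP20}, communication is not charged for, and our protocol is far from efficient.

The closest earlier work is~\cite{NMP20}, whose weak privacy notion we use. Andoni et al.~\cite{AMN19} test by securely computing a decision function, under cryptographic assumptions. Kurri et al.~\cite{KNPS26} hide the underlying distribution from a server, using a key shared by the clients. Some non-Boolean functions are known to have privacy thresholds above one half~\cite{CGK94}. Halevi et al.~\cite{HIKR18} go beyond an honest majority by letting a large coalition learn the residual function of the honest inputs. We allow no such leakage, but we use their private test for {\sf AND} as a subroutine. Our converse builds on the rectangle property and the round-by-round arguments of~\cite{Kus92,Bea89,MPR09}. Our protocol uses finite groups whose relations survive the deletion of generators, a notion we take from Auinger, Bitterlich and Otto~\cite{ABO22}. The idea of giving commuting actions a distributed implementation is due to Zielonka~\cite{Zie87}.

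\section{Notation}

Let $[k]=\{1,\dots,k\}$. An \emph{$h$-set} is a subset of $[k]$ of size $h$. We write $H^c=[k]\setminus H$, and $H\pm u$ for adding or removing one terminal. All alphabets are finite. For a distribution $\P$ on $\prod_i\mathcal X_i$, $\P_S$ is its marginal on $S\subseteq[k]$. An \emph{input} is a tuple $\x=(\x_1,\dots,\x_k)$ with $\x_i\in\mathcal X_i^n$, and $\x_S$ is its restriction to $S$. The joint type of $\x_S$ is $T_{\x_S}$~\cite{CT06}. Total variation distance is $\tv{\P-\Q}$, and $\mathsf p(\cdot|\cdot)$ is a conditional distribution. Permutations act on the right. Constants, including those in $O(\cdot)$, depend only on $k$ and the two hypotheses.

\section{Problem Statement}

Under hypothesis $\Theta=\theta\in\{0,1\}$, the input $\X$ consists of $n$ independent draws from $\P^\theta$, and terminal $i$ observes $\X_i$. The terminals have independent private randomness and pairwise private channels. In each round, every terminal may send a message to every other. A message is a function of the sender's observation, its randomness and what it received in earlier rounds. Finally terminal $i$ outputs a decision $\widehat\Theta_i$.

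All terminals follow the protocol. The view $V_C$ of a coalition $C$ consists of its members' observations, randomness and messages. At least $h\ge1$ terminals are \emph{honest}, that is, outside the coalition.

\begin{defn}\label{def:private}
A protocol is \emph{$(n,h,\delta,\mu)$-private} if the following hold for $\theta=0,1$.

\paragraph{Correctness} $\Pr(\widehat\Theta_i\ne\theta\mid\Theta=\theta)\le\delta$ for all $i$.

\paragraph{Privacy} For every $C$ with $1\le|C|\le k-h$, under hypothesis $\theta$,
\begin{equation}\label{eq:priv}
\E\tv{\mathsf p(\X_{C^c}|V_C,\theta)-\mathsf p(\X_{C^c}|\X_C,\theta)}\le\mu .
\end{equation}
\end{defn}

For $k=2$ and $h=1$ this is the weak privacy of~\cite[Definition~2]{NMP20}, with an expectation in place of a tail bound. Each version implies the other, with $\mu$ replaced by $2\mu$ or $\sqrt\mu$.

Let $\mathsf V_C(\x)$ be the law of $V_C$ on input $\x$. The left side of~\eqref{eq:priv}, call it $\mu_C$, equals $\E\tv{\mathsf V_C(\X)-\E[\mathsf V_C(\X)|\X_C]}$. Hence, if $\X'$ is a conditionally independent copy of $\X$ given $\X_C$,
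\begin{equation}\label{eq:copy}
\mu_C\le\E\tv{\mathsf V_C(\X)-\mathsf V_C(\X')}\le2\mu_C .
\end{equation}

If $h>k/2$, MPC of the likelihood ratio test solves the problem. If $\P^0_i\ne\P^1_i$ for some $i$, terminal $i$ can announce the result of its own test. So we assume throughout that
\[
k\ge2h\quad\text{and}\quad\P^0_i=\P^1_i=:\P_i\ \text{ for all } i .
\]
We also assume that $\P^0$ and $\P^1$ have full support. A set $S$ is \emph{informed} if $\P^0_S\ne\P^1_S$.

\section{Results}

We begin with a multi-terminal test of independence.

\begin{eg}\label{eg:signal}
Under $\Theta=0$ the terminals observe independent uniform signs. Under $\Theta=1$ they observe a common uniform sign, flipped independently at each terminal with probability $q\in(0,\frac12)$.
\end{eg}

Here every pair of terminals is informed. Our main theorem applies to all hypotheses with this property.

\begin{thm}\label{thm:main}
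Suppose that every pair of terminals is informed and $(k,h)\ne(4,2)$. There are constants $\beta,c>0$ such that the following hold.
\begin{enumerate}
\item[(i).] If $k\le3h-2$, then for all large $n$ there is a six-round $(n,h,2^{-\beta n},2^{-\beta n})$-private protocol.
\item[(ii).] If $k\ge3h-1$, every $(n,h,\delta,\mu)$-private protocol with $r\ge1$ rounds has $\delta+\mu\ge c^{\,r}$.
\item[(iii).] If $k\ge4h-3$, every $(n,h,\delta,\mu)$-private protocol has $\delta+\mu\ge c$.
\end{enumerate}
\end{thm}

So $k\le3h-2$ is necessary and sufficient for vanishing error in a constant number of rounds. It is also necessary and sufficient for positive correctness and privacy exponents in $o(n)$ rounds. Parts (ii) and (iii) do not need the pairs to be informed.

For general hypotheses we need one more notion.

\begin{defn}
A distribution $\Q$ on $\prod_i\mathcal X_i$ is \emph{confusing} if, for each $\theta\in\{0,1\}$, there are disjoint $h$-sets $H_\theta,H'_\theta$ with $\Q_{H_\theta}=\P^\theta_{H_\theta}$ and $\Q_{H'_\theta}=\P^\theta_{H'_\theta}$.
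\end{defn}

The existence of a confusing distribution is decided by finitely many linear programs, one for each choice of the four sets.

\begin{thm}\label{thm:general}
There are constants $\beta,c>0$ such that the following hold.
\begin{enumerate}
\item[(i).] If a confusing distribution exists, every $(n,h,\delta,\mu)$-private protocol has $\delta+\mu\ge c$.
\item[(ii).] If no set of size $\max(0,3h-k)$ is informed, every $(n,h,\delta,\mu)$-private protocol with $r\ge1$ rounds has $\delta+\mu\ge c^{\,r}$.
\item[(iii).] Suppose that no confusing distribution exists. Suppose also that either $k=2h$, or $k<3h$ and every set of size $3h-k$ is informed. Then for all large $n$ there is a six-round $(n,h,2^{-\beta n},2^{-\beta n})$-private protocol.
\end{enumerate}
\end{thm}

For $k=2h$ this is a complete characterization, with no restriction on rounds: private testing is possible if and only if there is no confusing distribution. For exchangeable hypotheses, whether a set is informed depends only on its size, so the theorem settles constant-round testing for all $k$ and $h$.

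Informally, the conditions arise as follows. We will see that privacy forces the decision $\theta$ on every input in which two disjoint $h$-sets look typical for $\theta$, however atypical the rest is. A confusing distribution forces both decisions, which gives (i). Condition (ii) concerns timing. Until the honest set has learned something, the coalition can interpret the messages as if it held any input whatsoever. So some $h$-set must be the first to learn something about the other $k-h$ terminals. This can be done safely when $k-h$ terminals cannot contain typical $h$-sets for both hypotheses. Two such sets would share at least $3h-k$ terminals, which explains the size in (ii) and (iii).

The next example shows what can happen in the case that Theorem~\ref{thm:main} excludes.

\begin{eg}\label{eg:bell}
Let $k=4$, $h=2$ and $\rho\in(0,1)$. Under $\Theta=0$ the terminals observe independently noisy copies of a uniform sign, with all pairwise correlations equal to $\rho$. Under $\Theta=1$ the same holds, except that the observation of terminal $1$ is negated.
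\end{eg}

\begin{claim}\label{clm:bell}
In Example~\ref{eg:bell}, the errors $\delta$ and $\mu$ can be made to vanish if and only if $\rho>\frac12$.
\end{claim}

Here a confusing distribution is a local hidden variable model, and $\rho>\frac12$ is the violation of the CHSH inequality~\cite{CHSH69,Fine82}.

\section{Proof Sketches}

This section derives the theorems from a few lemmas. The lemmas and claims are proved in full in the Appendix.

\subsection{Theorem~\ref{thm:main} from Theorem~\ref{thm:general}}

Let $2h\le k\le3h-2$ and $(k,h)\ne(4,2)$, so that $h\ge3$. Every set of size $3h-k\ge2$ is informed. In a confusing distribution, each of $H_0,H'_0$ meets each of $H_1,H'_1$ in at most one terminal. This needs $k\ge4h-4>3h-2$, so there is none, and Theorem~\ref{thm:general}(iii) applies.

If $k\ge3h-1$, then $3h-k\le1$ and Theorem~\ref{thm:general}(ii) applies.

Let $k\ge4h-3$. If $h=1$, then $\P^0$ is confusing. If $h\ge2$, take four consecutive intervals $I_1,\dots,I_4$ of $h$ terminals, each sharing one endpoint with the next. The single-terminal marginals agree, so $\P^0_{I_1},\P^1_{I_2},\P^0_{I_3},\P^1_{I_4}$ can be joined into a Markov chain. The result is confusing, and Theorem~\ref{thm:general}(i) applies.

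\subsection{Proof Sketch for Theorem~\ref{thm:general} (Converse)}

\paragraph*{Overview} We run the protocol on random inputs that follow neither hypothesis. Starting from a hypothesis, we repeatedly replace the observations of a set of terminals, and show that the others cannot notice. Only a constant number of replacements is needed, so the bounds do not depend on $n$.

Fix an $r$-round $(n,h,\delta,\mu)$-private protocol and put $\eps=\delta+\mu$. Append a round in which terminal $1$ sends its decision to everyone. For a random input $\X$, let $p(\X)$ be the probability that this decision is $1$.

Let $\x,\x'$ agree outside $H\ne[k]$. Define $D^s_H(\x,\x')$ as the distance between the laws, on these two inputs, of the messages sent or received by $H^c$ in the first $s$ rounds. It is nondecreasing in $s$, and $D^0_H=0$.

A random input $\X$ is \emph{admissible} if $\X_i\sim\P_i^n$ for all $i$. A set $H$ is \emph{$\theta$-faithful} at $\X$ if $\X_H\sim(\P^\theta_H)^n$. An \emph{$H$-replacement} of $\X$ is a random input $\X'$, jointly distributed with $\X$, such that $\X'_{H^c}=\X_{H^c}$ and $\X'_H$ has the same law as $\X_H$. Replacements are reversible and preserve admissibility. Put
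\[
L^s_H(\X)=\sup_{\X'}\ \E\,D^s_H(\X,\X'),
\]
the supremum being over all $H$-replacements. This depends only on the law of $\X$. We drop the superscript when $s=r+1$.

\begin{lemma}\label{lem:rules}
Let $H,H'$ be disjoint and nonempty, and let $\X'$ be an $H$-replacement of $\X$. Then
\begin{enumerate}
\item[(a)] $L_H(\X')\le2L_H(\X)$,
\item[(b)] $|p(\X')-p(\X)|\le L_H(\X)$,
\item[(c)] $L^s_{H'}(\X')\le L^s_{H'}(\X)+2L^{s-1}_H(\X)$ for $s\ge1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:two}
Let $\X$ be admissible. Let $H,H'$ be disjoint sets of size at least $h$, both $\theta$-faithful at $\X$. Then $L_H(\X)=O(\eps)$ and $|p(\X)-\theta|=O(\eps)$.
\end{lemma}

\begin{lemma}\label{lem:connect}
Let $\X,\Y$ be admissible inputs that agree outside $A$. Suppose that at each of them some $h$-subset of $A$ is $\theta$-faithful. Then $\X$ can be turned into $\Y$ by at most $m=O(1)$ replacements, each on a $\theta$-faithful $h$-subset of $A$.
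\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $\Q$ be confusing. After redrawing each coordinate $i$ outside the four sets from $\P_i$, the input $\X\sim\Q^n$ is admissible. Lemma~\ref{lem:two} applies for both values of $\theta$, so $1=p(\X)+(1-p(\X))=O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Call $(\X,H,H')$ a \emph{configuration} if $\X$ is admissible and $H,H'$ are disjoint $h$-sets, each faithful at $\X$ for some hypothesis. Let $\Lambda^s$ be the supremum of $L^s_H(\X)$ over all configurations.

Take a configuration in which $H$ is $\theta$-faithful and $H'$ is $\theta'$-faithful. The set $H^c$ contains $h$-sets $H_0,H_1$ that meet in exactly $\max(0,3h-k)$ terminals. Their intersection is not informed, so $\P^0_{H_0}$ and $\P^1_{H_1}$ have a common extension. Hence there is an admissible $\Y$ with $\Y_H=\X_H$ at which $H_0$ is $0$-faithful and $H_1$ is $1$-faithful. Lemma~\ref{lem:two}, applied to $H$ and $H_\theta$, gives $L_H(\Y)=O(\eps)$ and $|p(\Y)-\theta|=O(\eps)$.

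By Lemma~\ref{lem:connect} with $A=H^c$, we can go from $\Y$ to $\X$ by at most $m$ replacements on $\theta'$-faithful $h$-sets. At each step the replaced set forms a configuration with $H$. Lemma~\ref{lem:rules}(c) and (b) give
\begin{align}
\Lambda^s&\le O(\eps)+2m\Lambda^{s-1},\label{eq:rec}\\
|p(\X)-\theta|&\le O(\eps)+m\Lambda^{r+1}.\label{eq:out}
\end{align}
Since $\Lambda^0=0$, \eqref{eq:rec} yields $\Lambda^{r+1}\le2^{O(r)}\eps$. Now take a configuration in which $H$ is $0$-faithful and $H'$ is $1$-faithful. Applying~\eqref{eq:out} to it, and again with $H$ and $H'$ exchanged, gives $1\le2^{O(r)}\eps$.
\end{proof}

\subsection{Proof Sketch for Theorem~\ref{thm:general} (Achievability)}

\paragraph*{Overview} We describe the changes of input that must go unnoticed by permutations, called moves. A subroutine \Load{} re-encodes the input so that each move acts on the encoding by changing only the data of the terminals it involves. It also reveals a point in the orbit of the input. The moves that define our test depend on the whole input, so \Load{} cannot hide them on its own. We therefore run it twice. The first run uses additional moves for protection. The second run omits them and reveals the hypothesis.

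\begin{defn}
A \emph{system} consists of a finite set $Z\subseteq\prod_{i\in[k]}Z_i$ and a finite family $\Sigma$ of permutations of $Z$, called \emph{moves}. Each move $\sigma$ has a nonempty \emph{support} $S(\sigma)\subseteq[k]$ and leaves the coordinates outside it unchanged. Moves with disjoint supports must commute. A move $\sigma$ with support $H$ is \emph{local} if, for all $y,z\in Z$, $y_H=z_H$ holds exactly when $(y\sigma)_H=(z\sigma)_H$.
\end{defn}

Given a system, we work in the group $\prod_{T\subseteq\Sigma}\mathrm{Sym}(Z)$. For $\sigma\in\Sigma$, let $\hat\sigma$ be the element whose $T$-component is $\sigma$ if $\sigma\in T$, and the identity otherwise. Let $G$ be the group generated by all the $\hat\sigma$. It acts on $Z$ through the component $T=\Sigma$. Generators with disjoint supports commute in $G$. Put
\[
K_i=\langle\hat\sigma:i\notin S(\sigma)\rangle,\qquad
K_{ij}=\langle\hat\sigma:\{i,j\}\not\subseteq S(\sigma)\rangle .
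\]
Then $K_i\subseteq K_{ij}$. For $w\in Z$, the coordinate $(wg)_i$ depends only on $w$ and the coset $gK_i$. The key fact is that pairwise checks certify that $k$ cosets come from one group element.

\begin{lemma}\label{lem:glue}
If $g_1,\dots,g_k\in G$ satisfy $g_iK_{ij}=g_jK_{ij}$ for all $i\ne j$, then there is a unique $g\in G$ with $gK_i=g_iK_i$ for all $i$.
\end{lemma}

\paragraph*{Description of \Load} The input is $z\in Z$, and terminal $i$ holds $z_i$. The terminals run $N$ independent trials in parallel, each as follows.
\begin{enumerate}
\item Terminal $1$ sends a uniform $w\in Z$ to all. Each terminal $i$ draws a uniform coset $g_iK_i$ and sends $g_iK_{ij}$ to each $j$. Each pair also shares a uniform pad in $\{0,1\}^\kappa$.
\item Each terminal $i$ announces whether, for every $j$, the coset it received from $j$ equals the one it sent to $j$. The trial is \emph{consistent} if all say yes. In that case Lemma~\ref{lem:glue} defines $g\in G$.
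\item In a consistent trial, terminal $i$ \emph{matches} if $(wg)_i=z_i$. It sets $s_i=0$ if it matches, and otherwise draws $s_i$ uniformly from $\{0,1\}^\kappa$. It announces the XOR of $s_i$ and all its pads.
\end{enumerate}
The terminals select the first consistent trial in which the strings announced in step 3 XOR to zero, and terminal $i$ outputs $(w,gK_i)$. They abort if there is no such trial.

\begin{lemma}\label{lem:load}
For every system and $\eta>0$, there are $N$ and $\kappa$ such that the following hold for all $z\in Z$.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, \Load{} selects $(w,g)$ with $wg=z$.
\item[(b)] Let $\sigma,\tau$ be moves with the same support $H$, where $\sigma$ is local and $z\sigma=z\tau=z'$. The executions on $z$ and $z'$ can be coupled so that, with probability at least $1-2\eta$, the coalition $H^c$ has the same view in both and they select $(w,g)$ and $(w,g\hat\tau)$, respectively.
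\end{enumerate}
\end{lemma}

The outputs of \Load{} form the set $Z^*=Z\times G$, where the $i$th coordinate of $(w,g)$ is $(w,gK_i)$. By Lemma~\ref{lem:glue}, these coordinates determine $(w,g)$. For $\tau\in\Sigma$, define $\tau^*:(w,g)\mapsto(w,g\hat\tau)$, with support $S(\tau)$.

\begin{lemma}\label{lem:local}
Any family of the maps $\tau^*$ makes $Z^*$ a system, and all its moves are local.
\end{lemma}

\paragraph*{Description of the moves} Say that $\x_S$ is \emph{$\theta$-typical} if $\tv{T_{\x_S}-\P^\theta_S}\le\gamma$. This property passes to subsets of $S$. Let $\cG^\theta$ be the set of inputs that are $\theta$-typical on two disjoint $h$-sets. Choose a constant $\gamma>0$ so small that
\begin{itemize}
\item $\tv{\P^0_S-\P^1_S}>2\gamma$ for every informed $S$, and
\item $\cG^0\cap\cG^1=\emptyset$ for every $n$.
\end{itemize}
The second choice is possible by compactness, since there is no confusing distribution.

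Let $Z$ be the set of all inputs. For every $H$ with $h\le|H|<k$, every $\theta$, and every two distinct $\theta$-typical values $a,b$ of $\x_H$, we introduce two moves with support $H$.
\begin{itemize}
\item The \emph{free swap} exchanges $(a,y)$ and $(b,y)$ for every value $y$ of $\x_{H^c}$. It is local.
\item The \emph{guarded swap} does so only for those $y$ that pass a guard. If $|H^c|\ge h$, the guard is that $y$ is $\theta$-typical on some $h$-subset of $H^c$. If $|H^c|<h$, the guard is that both $(a,y)$ and $(b,y)$ lie in $\cG^\theta$.
\end{itemize}
Both fix all other inputs. The next claim is the only place where the condition on sets of size $3h-k$ is used.

\begin{claim}\label{clm:commute}
The free and guarded swaps form a system on $Z$. Every guarded swap preserves each of $\cG^0$ and $\cG^1$.
\end{claim}

\paragraph*{Description of the protocol} Let $\eta=2^{-n}$. On input $\x$ the terminals proceed as follows, and decide $0$ if a run aborts.
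\begin{enumerate}
\item They run \Load{} on $\x$, using all free and guarded swaps. This leaves them holding some $(w,g)\in Z^*$.
\item They run \Load{} on $(w,g)$, using the system on $Z^*$ whose moves are the $\tau^*$ for \emph{guarded} swaps $\tau$ only. This makes public an element $(w',g')\in Z^*$.
\item They decide $1$ if $w'g'\in\cG^1$, and $0$ otherwise.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:general}(iii)]
The protocol has six rounds. Let $\x$ be $\theta$-typical on all of $[k]$, so that $\x\in\cG^\theta$. By Lemma~\ref{lem:load}(a), with probability at least $1-2\eta$ we have $wg=\x$, and $(w',g')$ lies in the orbit of $(w,g)$ under the maps $\tau^*$. Then $w'g'$ lies in the orbit of $\x$ under the guarded swaps. By Claim~\ref{clm:commute} it belongs to $\cG^\theta$, so the decision is $\theta$.

Now let $1\le|C|\le k-h$ and $H=C^c$. Let $\x\ne\x'$ be $\theta$-typical inputs that agree on $C$. Let $\sigma$ and $\tau$ be the free and guarded swaps of $\x_H$ and $\x'_H$. The value $\x_C$ passes the guard, so $\x\sigma=\x\tau=\x'$.

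By Lemma~\ref{lem:load}(b), we can couple the first runs so that, except with probability $2\eta$, the coalition has the same view and the outputs are $(w,g)$ and $(w,g)\tau^*$. The move $\tau^*$ is local by Lemma~\ref{lem:local}. So Lemma~\ref{lem:load}(b), with $\tau^*$ in both roles, couples the second runs as well. Therefore
\[
\tv{\mathsf V_C(\x)-\mathsf V_C(\x')}\le4\eta .
\]
Under hypothesis $\theta$, the input fails to be $\theta$-typical with probability at most $\xi_n=2^{-\Omega(n)}$~\cite[Ch.~11]{CT06}. Hence $\delta\le\xi_n+2\eta$, and $\mu\le2\xi_n+4\eta$ by~\eqref{eq:copy}.
\end{proof}

The communication of this protocol grows as a tower of exponentials in $n$, of constant height. We do not know whether it can be made polynomial.

\onecolumn
\appendices

\section{Some Useful Lemmas}

\begin{lemma}\label{lem:square}
Let $H,H'$ be disjoint and nonempty. Let $\x^{ab}$, for $a,b\in\{0,1\}$, be inputs whose $H$-part depends only on $a$, whose $H'$-part depends only on $b$, and whose remaining part is fixed. Then for $s\ge1$,
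\[
D^s_H(\x^{01},\x^{11})\le D^s_H(\x^{00},\x^{10})+2D^{s-1}_{H'}(\x^{00},\x^{01}).
\]
\end{lemma}

\begin{proof}
Let $M$ consist of the messages of the first $s-1$ rounds that are internal to neither $H$ nor $H'$, together with the messages from $H$ to $H^c$ in round $s$. Let $\N_{ab}$ be its law on $\x^{ab}$. The event $M=t$ is the intersection of three events. They concern the input and randomness of $H$, of $H'$, and of the remaining terminals, respectively. This has two consequences.

First, $\N_{00}(t)\N_{11}(t)=\N_{01}(t)\N_{10}(t)$. For $u,v\ge0$ we have $(1-uv)_+\le(1-u)_++(1-v)_+$. Apply this with $u=\N_{10}(t)/\N_{00}(t)$ and $v=\N_{01}(t)/\N_{00}(t)$, and average over $t\sim\N_{00}$. We get $\tv{\N_{00}-\N_{11}}\le\tv{\N_{00}-\N_{10}}+\tv{\N_{00}-\N_{01}}$, and hence
\[
\tv{\N_{01}-\N_{11}}\le\tv{\N_{00}-\N_{10}}+2\tv{\N_{00}-\N_{01}}.
\]

Second, given $M$, the law of all messages of $H^c$ in the first $s$ rounds depends only on the input of $H^c$. These messages include $M$, so $D^s_H(\x^{0b},\x^{1b})=\tv{\N_{0b}-\N_{1b}}$.

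Finally, $M$ is a function of the messages of $(H')^c$ in the first $s-1$ rounds and of what $H$ sends in round $s$. Given the former, the law of the latter does not depend on the input of $H'$. So $\tv{\N_{00}-\N_{01}}\le D^{s-1}_{H'}(\x^{00},\x^{01})$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\P_{UV}$ have full support. There is an integer $\ell$, depending only on $\P_{UV}$, with the following property. For every $n$ and all jointly distributed $\bm U\sim\P_U^n$ and $\bm V\sim\P_V^n$, there is a sequence
\[
\bm U=\bm U_0,\ \bm V_0,\ \bm U_1,\ \bm V_1,\ \dots,\ \bm U_\ell,\ \bm V_\ell=\bm V
\]
on an extended probability space, in which every $(\bm U_j,\bm V_j)$ and every $(\bm U_{j+1},\bm V_j)$ has law $\P_{UV}^n$.
\end{lemma}

\begin{proof}
Choose an odd $d\ge3$ with $\P_{UV}\ge\frac1d\P_U\P_V$. Write $\P_{UV}=(1-\frac1d)\P'+\frac1d\P_U\P_V$, where $\P'$ is a distribution with the same marginals. Consider an alternating path with $d$ links, and choose one link uniformly. Generate a Markov chain along the path in which the chosen link has law $\P_U\P_V$ and the others have law $\P'$. After averaging over the choice, every link has law $\P_{UV}$ and the endpoints are independent.

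Taking $n$ independent copies, and drawing the interior given the endpoints, proves the lemma when $\bm U$ and $\bm V$ are independent. In general, draw fresh independent $\tilde{\bm U}\sim\P_U^n$ and $\tilde{\bm V}\sim\P_V^n$. Then concatenate paths from $\bm U$ to $\tilde{\bm V}$, from $\tilde{\bm V}$ to $\tilde{\bm U}$, and from $\tilde{\bm U}$ to $\bm V$.
\end{proof}

For a system and $T\subseteq\Sigma$, let $G_T=\langle\hat\sigma:\sigma\in T\rangle$.

\begin{lemma}\label{lem:retract}
For each $T\subseteq\Sigma$ there is a homomorphism $\pi_T:G\to G_T$ that fixes $G_T$ pointwise and maps every $G_{T'}$ onto $G_{T\cap T'}$. Consequently $G_T\cap G_{T'}=G_{T\cap T'}$.
\end{lemma}

\begin{proof}
Define the $T'$-component of $\pi_T(g)$ to be the $(T\cap T')$-component of $g$. This is a homomorphism of the ambient product group. It fixes $\hat\sigma$ for $\sigma\in T$ and sends the other generators to the identity, which gives the first assertion. An element of $G_T\cap G_{T'}$ is fixed by $\pi_T$, so it lies in $\pi_T(G_{T'})=G_{T\cap T'}$. The reverse inclusion is clear.
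\end{proof}

\section{Example: Missing Proofs}

\begin{proof}[Proof of Claim~\ref{clm:bell}]
Since $k=2h$, Theorem~\ref{thm:general} reduces the claim to showing that a confusing distribution exists if and only if $\rho\le\frac12$. Such a distribution follows $\P^0$ on one partition of the terminals into pairs and $\P^1$ on another. The partitions must differ, because every pair containing terminal $1$ is informed. By symmetry, we may take them to be $\{12,34\}$ and $\{14,23\}$. So we need uniform signs $X_1,\dots,X_4$ such that each of
\[
X_1X_2,\qquad X_2X_3,\qquad X_3X_4,\qquad -X_4X_1
\]
has mean $\rho$. The product of these four signs is $-1$, so their sum is at most $2$. This forces $\rho\le\frac12$.

Conversely, consider the uniform distribution on the eight sign vectors for which exactly one of the four is $-1$. It has uniform marginals and gives each of the four mean $\frac12$. Mixing it with the uniform distribution gives every $\rho\le\frac12$.
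\end{proof}

\section{Converse: Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
(a) An $H$-replacement of $\X'$ can be realized jointly with $\X$, and it is then an $H$-replacement of $\X$. Apply the triangle inequality.

(b) The announced decision is among the messages of $H^c$.

(c) Realize an $H'$-replacement $\Y$ of $\X'$ jointly with $\X$. Then $\Y^\circ=(\Y_{H'},\X_{(H')^c})$ is an $H'$-replacement of $\X$. Lemma~\ref{lem:square}, with the roles of $H$ and $H'$ exchanged, gives
\[
D^s_{H'}(\X',\Y)\le D^s_{H'}(\X,\Y^\circ)+2D^{s-1}_H(\X,\X').
\]
Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We use downward induction on $|H\cup H'|$. There are at most $k$ steps, so the constants stay bounded.

\emph{Base case: $H'=H^c$.} Let $\N(\x)$ be the law of the messages exchanged between $H$ and $H'$. As in the proof of Lemma~\ref{lem:square}, both $D_H(\x,\x')$ and $D_{H'}(\x,\x')$ equal $\tv{\N(\x)-\N(\x')}$ whenever they are defined. Let $\bm W\sim(\P^\theta)^n$, and define
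\[
\mathsf A(\x_H)=\E[\N(\bm W)\mid\bm W_H=\x_H],\qquad
\mathsf B(\x_{H'})=\E[\N(\bm W)\mid\bm W_{H'}=\x_{H'}],
\]
\[
e(\x)=\tv{\N(\x)-\mathsf A(\x_H)}+\tv{\N(\x)-\mathsf B(\x_{H'})}.
\]
Both $H$ and $H'$ have at most $k-h$ members, so~\eqref{eq:copy} applies to each. The appended message equals $\theta$ except with probability $\delta$. Hence $\E\tv{\N(\bm W)-\N(\bm W')}\le2\mu+2\delta$ when $\bm W'$ is a conditionally independent copy given either $\bm W_H$ or $\bm W_{H'}$. By convexity, $\E\,e(\bm W)\le4\eps$.

Take four inputs as in Lemma~\ref{lem:square}, and write $\N_{ab}=\N(\x^{ab})$ and $e_{ab}=e(\x^{ab})$. The triangle inequality gives $\tv{\N_{00}-\N_{10}}\le e_{00}+e_{10}$ and $\tv{\N_{00}-\N_{01}}\le e_{00}+e_{01}$. Using Lemma~\ref{lem:square} once for $H$ and once for $H'$,
\begin{align}
e_{11}&\le\tv{\N_{11}-\N_{10}}+e_{10}+\tv{\N_{11}-\N_{01}}+e_{01}\nonumber\\
&\le3\tv{\N_{00}-\N_{10}}+3\tv{\N_{00}-\N_{01}}+e_{10}+e_{01}\ \le\ 6(e_{00}+e_{10}+e_{01}).\label{eq:corner}
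\end{align}
Apply Lemma~\ref{lem:chain} to $\bm U=\X_H$ and $\bm V=\X_{H'}$, with the law $\P^\theta$. Use~\eqref{eq:corner} on the four inputs
\[
\x^{00}=(\bm U_{j+1},\bm V_j),\quad \x^{10}=(\bm U_0,\bm V_j),\quad \x^{01}=(\bm U_{j+1},\bm V_{j+1}),\quad \x^{11}=(\bm U_0,\bm V_{j+1}).
\]
This gives $\E\,e(\bm U_0,\bm V_{j+1})\le6\big(\E\,e(\bm U_0,\bm V_j)+8\eps\big)$. Since $\E\,e(\bm U_0,\bm V_0)\le4\eps$ and $\ell=O(1)$, we get $\E\,e(\X)=O(\eps)$.

This bound holds at every input at which $H$ and $H'$ are $\theta$-faithful, and so at every $H$-replacement $\X'$ of $\X$. Since $D_H(\X,\X')\le e(\X)+e(\X')$, we obtain $L_H(\X)=O(\eps)$. The same holds for $H'$. Finally, $\X$ is turned into $\bm W$ by one $H$-replacement and one $H'$-replacement, and both sets stay faithful. Lemma~\ref{lem:rules}(b) and correctness give $|p(\X)-\theta|=O(\eps)$.

\emph{Inductive step.} Let $B=H\cup H'$ and $u\notin B$. Obtain $\tilde\X$ from $\X$ by redrawing the coordinates in $B$ from $(\P^\theta_{B|u})^n$ given $\X_u$. As $\X_u\sim\P_u^n$, the set $B+u$ is $\theta$-faithful at $\tilde\X$, and $\tilde\X$ is admissible. Apply the induction hypothesis at $\tilde\X$ to the pairs $(H,H'+u)$ and $(H',H+u)$. It shows that $L_H(\tilde\X)$, $L_{H'}(\tilde\X)$ and $|p(\tilde\X)-\theta|$ are all $O(\eps)$.

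Let $\X^\circ=(\tilde\X_H,\X_{H^c})$. It is an $H'$-replacement of $\tilde\X$, and $\X$ is an $H$-replacement of it. Lemma~\ref{lem:rules} now gives
\[
L_H(\X)\le2L_H(\X^\circ)\le2L_H(\tilde\X)+4L_{H'}(\tilde\X)=O(\eps),
\]
\[
|p(\X)-p(\tilde\X)|\le L_{H'}(\tilde\X)+L_H(\X^\circ)=O(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:connect}]
We first show that any replacement on a $\theta$-faithful set $B$ with $|B|\ge h$ can be carried out by $O(1)$ replacements on $\theta$-faithful $h$-subsets of $B$. We use induction on $|B|$. The case $|B|=h$ is trivial.

Let $|B|>h$, let $\X''$ be a $B$-replacement of $\X'$, and pick distinct $u,v\in B$. Apply Lemma~\ref{lem:chain} to $\X'_u$ and $\X''_v$, with the law $\P^\theta_{\{u,v\}}$. Extend each consecutive pair of the chain to a vector on $B$ with law $(\P^\theta_B)^n$, and complete it by $\X'_{B^c}$. Put $\X'$ at the start of the resulting sequence of inputs and $\X''$ at its end. Consecutive inputs agree outside $B$, and they also agree at $u$ or at $v$. So they differ by a replacement on one of the $\theta$-faithful sets $B-u$ and $B-v$. The induction hypothesis applies to each step.

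Next, let $B\subset A$ be $\theta$-faithful at an admissible input, and let $u\in A\setminus B$. Redrawing $B$ from $(\P^\theta_{B|u})^n$ given the observation of $u$ is a $B$-replacement, and afterwards $B+u$ is $\theta$-faithful. Repeating this takes both $\X$ and $\Y$ to inputs at which $A$ is $\theta$-faithful. These two inputs differ by an $A$-replacement. Thus $\X$ and $\Y$ are joined by at most $2k+1$ replacements on $\theta$-faithful subsets of $A$ of size at least $h$. The first part breaks each of them into $O(1)$ steps.
\end{proof}

\section{Achievability: Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
By Lemma~\ref{lem:retract}, $\bigcap_iK_i=G_\emptyset$ is trivial, which gives uniqueness. Call a tuple $(g_1,\dots,g_k)$ \emph{compatible} if it satisfies the hypothesis of the lemma. For existence we prove the following statement by induction on $|T|+|\mathcal B|$.

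\begin{quote}
Let $T\subseteq\Sigma$ and let $\mathcal B$ be a partition of $[k]$. If a compatible tuple has entries in $G_T$ and is constant on each block of $\mathcal B$, then some $g\in G_T$ satisfies $gK_i=g_iK_i$ for all $i$.
\end{quote}
The lemma is the case where $T=\Sigma$ and all blocks are singletons.

\emph{Case 1: every move in $T$ is supported inside one block.} Let $T_B$ be the set of moves in $T$ supported in the block $B$. The subgroups $G_{T_B}$ commute with one another and generate $G_T$. So the common value $g_B$ of the tuple on $B$ lies in $a_BG_{T\setminus T_B}$ for some $a_B\in G_{T_B}$. The element $g=\prod_Ba_B$ lies in the same coset. Since $G_{T\setminus T_B}\subseteq K_i$ for $i\in B$, it has the required property.

\emph{Case 2: the support of some $\sigma\in T$ contains terminals $i,j$ from different blocks.} Let $\pi=\pi_{T\setminus\{\sigma\}}$. By Lemma~\ref{lem:retract}, $\pi$ maps each $K_{lm}$ into itself. So the tuple $(\pi(g_l))_l$ is compatible. It has entries in $G_{T\setminus\{\sigma\}}$ and is constant on blocks. By induction there is $f\in G_{T\setminus\{\sigma\}}$ with $\pi(g_l)^{-1}f\in K_l$ for all $l$. Put
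\[
g'_l=g_l\,\pi(g_l)^{-1}f .
\]
Then $g'_lK_l=g_lK_l$, so $(g'_l)_l$ is compatible. It too has entries in $G_T$ and is constant on blocks.

The move $\sigma$ is not among the generators of $K_{ij}$. So Lemma~\ref{lem:retract} gives $g_i^{-1}g_j\in K_{ij}\cap G_T\subseteq G_{T\setminus\{\sigma\}}$, and this element is fixed by $\pi$. Rearranging $g_i^{-1}g_j=\pi(g_i)^{-1}\pi(g_j)$ gives $g_i\pi(g_i)^{-1}=g_j\pi(g_j)^{-1}$, that is, $g'_i=g'_j$. We may therefore merge the blocks of $i$ and $j$ and apply the induction hypothesis to $(g'_l)_l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
By Lemma~\ref{lem:glue}, the consistent tuples of cosets are in bijection with $G$. So in a consistent trial, $g$ is uniform on $G$ and independent of $w$. Call a trial a \emph{hit} if it is consistent and $wg=z$. Each trial is a hit with probability at least $|G|^{-k}|Z|^{-1}$.

The pads cancel, so the strings announced in step 3 XOR to $\bigoplus_is_i$. This is zero in a hit, and it is uniform in every other consistent trial. Choose $N$ so that there is a hit with probability at least $1-\eta/2$. Then choose $\kappa$ with $N2^{-\kappa}\le\eta/2$. With probability at least $1-\eta$, the selected trial is the first hit. This proves (a).

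For (b), let $C=H^c$. For each $w\in Z$, define $\phi_w:G\to G$ by
\[
\phi_w(g)=\begin{cases}g\hat\tau&\text{if }wg=z,\\ g\hat\sigma&\text{otherwise.}\end{cases}
\]
Right multiplication by $\hat\tau$ and by $\hat\sigma$ both map $\{g:wg=z\}$ onto $\{g:wg=z'\}$. Hence $\phi_w$ is a bijection.

We couple the executions as follows. They use the same $w$ in every trial and the same cosets in every inconsistent trial. In a consistent trial where the execution on $z$ has $g$, the execution on $z'$ has $\phi_w(g)$. This gives the second execution the correct distribution. For $i\in C$ we have $\hat\sigma,\hat\tau\in K_i$, so $\phi_w(g)K_i=gK_i$. Therefore $C$ draws the same cosets, receives the same cosets and hears the same announcements in step 2.

Consider step 3 of a consistent trial. The same members of $C$ match in both executions, since $z_C=z'_C$. Moreover, all of $H$ match in one execution if and only if they do in the other. Indeed, if $wg=z$, then everyone matches in both. Otherwise $w\phi_w(g)=(wg)\sigma$, and the locality of $\sigma$ gives
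\[
\big((wg)\sigma\big)_H=(z\sigma)_H\iff(wg)_H=z_H .
\]
Given the pads known to $C$, the strings announced by $H$ are uniform subject to their XOR, because of the pads inside $H$. So they reveal only $\bigoplus_{i\in H}s_i$, which is zero if all of $H$ match and uniform otherwise. Hence the pads, the strings $s_i$ for $i\in C$ and the announced strings have the same conditional law from the viewpoint of $C$ in both executions. We couple them to be equal.

Now $C$ has the same view in both executions, and the hits are the same trials. With probability at least $1-2\eta$, both executions select the first hit. In that trial $\phi_w(g)=g\hat\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $H=S(\tau)$. For $i\notin H$ we have $\hat\tau\in K_i$, so $\tau^*$ leaves coordinate $i$ unchanged. Maps with disjoint supports commute because the corresponding generators do.

Two elements $(w,g)$ and $(w',g')$ agree on $H$ exactly when $w=w'$ and $g^{-1}g'\in\bigcap_{i\in H}K_i$. By Lemma~\ref{lem:retract}, this intersection is generated by the moves whose supports are disjoint from $H$. It therefore commutes elementwise with $\hat\tau$. So it contains $g^{-1}g'$ if and only if it contains $\hat\tau^{-1}g^{-1}g'\hat\tau$. Hence $\tau^*$ is local.
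\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:commute}]
A guarded swap for $\theta$ only exchanges pairs of elements of $\cG^\theta$. As $\cG^0$ and $\cG^1$ are disjoint, it preserves both.

Consider two swaps with disjoint supports $H,H'$, belonging to hypotheses $\theta,\theta'$. Then $|H^c|\ge h$ and $|(H')^c|\ge h$, so only guards of the first kind occur. Each swap applies a fixed transposition to its own coordinates, subject to its guard if it has one. They commute if each guard is invariant under the other transposition.

By symmetry it suffices to consider the guard on $H$, namely that $\x_{H^c}$ is $\theta$-typical on some $h$-set. We must show that its truth value does not change when $\x_{H'}$ is switched between two $\theta'$-typical values.
\begin{itemize}
\item If $\theta'=\theta$, the guard holds at both values, as any $h$-subset of $H'$ shows.
\item If $\theta'\ne\theta$ and $k>2h$, the guard fails at both values. Otherwise $H^c$, which has at most $k-h$ elements, would contain a $0$-typical $h$-set and a $1$-typical $h$-set. Their intersection $S$ has at least $3h-k$ elements, so it is informed. But $T_{\x_S}$ would be within $\gamma$ of both $\P^0_S$ and $\P^1_S$, contrary to the choice of $\gamma$.
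\item If $\theta'\ne\theta$ and $k=2h$, then $H'=H^c$, and the guard says that $\x_{H'}$ is $\theta$-typical. It fails at both values if $H'$ is informed, and holds at both if $H'$ is not.\qedhere
\end{itemize}
\end{proof}

\end{document}
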